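\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}[2]{\mathrm{D}(#1\|#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Volume Formula for the First-Order Capacity of\\ Signal-Dependent Noise Channels in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the channel $Y=\mu(X)+A(X)Z$ in $\R^d$ under finitely many strictly feasible cost constraints. The mean $\mu$ and the invertible matrix $A$ are arbitrary measurable functions of the input. The noise $Z$ has finite differential entropy and a finite logarithmic moment. We compare the capacity $C$ with the logarithm $U$ of an explicit integral, which counts by volume how many noise ellipsoids fit in the output space.

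For $d\le3$ we prove that $C/U\to1$ as $U\to\infty$, uniformly over all channels with a given noise law. No smoothness and no bound on the size or condition number of $A$ is needed. The proof uses the Kakeya estimates of C\'ordoba and of Wang and Zahl, and works in any dimension where such an estimate holds. Conversely, the formula in all dimensions would imply that Kakeya sets have full Minkowski dimension.

For Gaussian noise in the plane we show that $C\le U\le C+\log(1+C)+O(1)$, and that the coefficient of the logarithm is optimal. For Gaussian noise and $d\le3$, our bounds also hold per symbol under arbitrary input memory. In every dimension, $C$ is finite exactly when $U$ is.
\end{abstract}

\section{Introduction}

A vector additive signal-dependent noise (ASDN) channel maps an input $X\in\X$ to the output
\begin{equation}\label{eq:channel}
Y=\mu(X)+A(X)Z\in\R^d .
\end{equation}
Here $\mu(x)$ is a vector, $A(x)$ is an invertible matrix, and the noise $Z$ has a density and is independent of $X$. With standard normal $Z$, the model contains every channel whose output is a nondegenerate Gaussian vector given the input. The case $d=1$, $\mu(x)=x$ was studied by Ghourchian, Aminian, Gohari, Mirmohseni and Nasiri-Kenari \cite{GAGMN}. For $d\ge2$ the input controls the shape and orientation of the noise as well as its strength. This happens in several settings, most of which are vector versions of those listed in \cite{GAGMN}.

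\begin{enumerate}
\item When several molecular receivers compete for the same particles, their counts are multinomial. The covariance in the Gaussian approximation depends on the input.
\item In coherent optical links, small phase noise spreads a complex symbol along a direction set by the symbol. The noise level may also depend on neighboring symbols \cite{Agrell}.
\item Over a short time $t$, a particle diffusing in a nonhomogeneous and anisotropic medium moves approximately from $x\in\R^3$ to $x+\sqrt t\,A(x)Z$.
\item The fading channel $Y=X+HX+N$, with an unknown Gaussian matrix $H$ and Gaussian noise $N$, has the form \eqref{eq:channel} with a covariance quadratic in $X$.
\end{enumerate}

Our aim is a capacity formula that needs no regularity of $\mu$ and $A$. There is a natural candidate. The input $x$ spreads the output over the ellipsoid
\[
B_x=\{\mu(x)+A(x)z:|z|<1\}.
\]
If these ellipsoids have a common volume $v$, the sphere-packing heuristic predicts
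\begin{equation}\label{eq:heuristic}
C\approx\log\frac{\big|\bigcup_xB_x\big|}{v}.
\end{equation}
For translates of one ellipsoid this is easy to justify. Thin ellipsoids with different orientations, however, can overlap heavily along part of their length and be disjoint along the rest. The channel then resembles an erasure channel, whose capacity is only a fraction of such a count. We show that for $d\le3$ this effect never changes the leading term.

\textbf{Related works:}
Moser \cite{Moser} bounded the capacity of the scalar Gaussian shot-noise channel. The paper \cite{GAGMN} gives separate sufficient conditions for finite and for infinite capacity of a scalar ASDN channel. Its lower bounds compare $h(Y)$ with $h(X)$, assuming either a substochastic kernel or a monotone noise level. For vector conditionally Gaussian channels, \cite{CHK} studies the support of the optimal input, and \cite{LM} develops duality bounds for fading models.

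The integral we use is Shtarkov's \cite{Shtarkov}. Its logarithm is also the maximal leakage, which is known to bound capacity from above \cite{IWK}. Mourtada \cite{Mourtada} studies it for Gaussian families with arbitrary means and a fixed covariance. We know of no earlier matching lower bound for arbitrary covariances.

Our geometric inputs are theorems of C\'ordoba \cite{Cordoba}, Katz \cite{Katz}, and Wang and Zahl \cite{WZ,GWZ}. Entropy has entered the Kakeya problem before, through its arithmetic version \cite{KT,GR}.

\textbf{Our contributions:}
Assume that $Z$ has finite entropy and a finite logarithmic moment, and that the cost constraints are strictly feasible.
\begin{itemize}
\item For $d\le3$ we prove \eqref{eq:heuristic} to first order, in a form that allows unequal volumes and costs. The relative error tends to zero as the capacity grows, uniformly in $\mu$ and $A$. For $d\ge4$ the same holds conditionally on a Kakeya estimate.
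\item For Gaussian noise and $d=2$, the largest possible error is $(1+o(1))\log C$. For no $d\ge2$ is it bounded.
\item For Gaussian noise and $d\le3$, the bounds hold per symbol when each mean and covariance depends on the whole codeword.
\item In every dimension we give a necessary and sufficient condition for finite capacity. For Gaussian noise we determine the capacity within a factor of two, up to a constant depending on $d$.
\item Kakeya theory cannot be avoided: the formula in all dimensions implies the Kakeya conjecture for Minkowski dimension.
\end{itemize}

Section \ref{sec:def} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:lemmas} collects five lemmas, and Section \ref{sec:examples} evaluates the formula for two channels. All proofs are in Section \ref{sec:proofs}.

\section{Definitions and Notations}\label{sec:def}

Logarithms are natural, $h$ is differential entropy, and $|E|$ is the Lebesgue measure of a set $E$. The letter $c$ denotes positive constants that may change from line to line. They may depend on $d$, the noise law and fixed parameters such as $\eps$, but never on $\X$, $\mu$, $A$ or the costs. We take $d\ge2$. A scalar channel is covered by appending an independent noise coordinate.

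Let $\Omega$ be the group of invertible affine maps $\omega(z)=\mu+Az$ of $\R^d$. For a density $f$ put
\[
f_\omega(y)=f(\omega^{-1}y)/|\det A| .
\]
We write $f$ for the density of $Z$ and $\omega(x)$ for the map $z\mapsto\mu(x)+A(x)z$, so that $f_{\omega(x)}$ is the density of $Y$ given $X=x$. The standard normal density is $\phi$, and ``Gaussian noise'' means $f=\phi$. The centered normal density with covariance $\Sigma$ is $G_\Sigma$. We use $\D{f}{q}=\int f\log(f/q)$ for any integrable $q\ge0$, normalized or not.

\begin{definition}[Regular noise]
The noise is \emph{regular} if $\int f|\log f|<\infty$ and $\E\log(1+|Z|)<\infty$.
\end{definition}

\begin{definition}[Kakeya estimate]\label{def:kakeya}
A $\rho$-tube is the $\rho$-neighborhood of a unit segment. We say that $\mathsf K_d$ holds if for every $\eta>0$ there are $\kappa\ge1$ and $c>0$ with the following property. Let $0<\rho,\alpha\le1$, let $T_1,\dots,T_M$ be $\rho$-tubes in $\R^d$ with $\rho$-separated directions, and let $E$ be a measurable set with $|E\cap T_i|\ge\alpha|T_i|$ for all $i$. Then
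\[
|E|\ge c\,\rho^\eta\alpha^\kappa\sum_i|T_i| .
\]
\end{definition}

The estimate $\mathsf K_2$ is due to C\'ordoba \cite{Cordoba}, and $\mathsf K_3$ is \cite[Theorem 1.2]{WZ}. The latter is stated for small $\rho$ and tubes in a unit ball. Both restrictions are harmless: one sums over boundedly overlapping unit balls, and $M$ is bounded when $\rho$ is bounded below.

The Kakeya maximal conjecture implies $\mathsf K_d$ with $\kappa=d$. A recent manuscript on local smoothing is reported in \cite[Section 1]{Kulkarni} to settle the Kakeya conjecture in all dimensions. We have not checked it, and we treat $\mathsf K_d$ as a hypothesis for $d\ge4$.

\section{Main Results}\label{sec:main}

Let $\X$ be any measurable space, and let $\mu$, $A$ and the cost vector $g=(g_1,\dots,g_k)$ be measurable. The capacity is
\[
C=\sup\{I(X;Y):\ \E g_i(X)\le0,\ i=1,\dots,k\}.
\]
The case $k=0$ is allowed, and peak constraints are absorbed in $\X$. Throughout, the constraints are assumed \emph{strictly feasible}: some finitely supported input has $\E g_i(X)<0$ for all $i$.

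For a lower semicontinuous density $\psi$ define
\begin{equation}\label{eq:U}
U_\psi=\inf_{\lambda\in[0,\infty)^k}\ \log\int_{\R^d}\sup_{x\in\X}\ e^{-\lambda\cdot g(x)}\,\psi_{\omega(x)}(y)\ud y,
\qquad U=U_\phi .
\end{equation}
The integrand is lower semicontinuous, hence measurable. The quantity $U$ involves no optimization over input distributions and does not depend on the law of $Z$.

\subsection{Finiteness of Channel Capacity}

\begin{theorem}\label{thm:finite}
Let $d$ be arbitrary and the noise regular. For every $\eps>0$ there is $K=K(f,\eps)$ such that
\[
\frac{U}{2d+3}-K\le C\le(1+\eps)U+K .
\]
In particular, $C<\infty$ if and only if $U<\infty$. For Gaussian noise,
\[
C\le U\le2C+\frac{d+1}2\big(5+\log(d+1)\big).
\]
\end{theorem}

The proof, in Section \ref{pf:finite}, uses no Kakeya estimate.

\subsection{A Formula for Capacity}

Our main result removes the multiplicative gap in Theorem \ref{thm:finite}.

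\begin{theorem}\label{thm:main}
Let $d\le3$, or let $d$ be any dimension in which $\mathsf K_d$ holds. Let the noise be regular. For every $\eps\in(0,1)$ there is $K=K(f,\eps)$ such that, for all $\X$, $\mu$, $A$ and all strictly feasible costs,
\[
(1-\eps)U-K\le C\le(1+\eps)U+K .
\]
\end{theorem}

The proof is in Section \ref{pf:main}. We do not obtain an explicit value of $K$.

\begin{remark}
A Kakeya estimate loses a small power of the eccentricity of the tubes. Used directly, it gives an error that depends on the range of the singular values of $A$. That range may be enormous even when $C$ is small, and under average costs it may be unbounded. The main step of the proof replaces it by the capacity. We cover the relevant ellipsoids by $e^{O(C)}$ representatives and group these into clusters. Within a cluster, a change of coordinates makes all eccentricities $e^{O(C)}$. Suitably separated clusters use almost disjoint parts of the output distribution.
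\end{remark}

The next three corollaries are under the assumptions of Theorem \ref{thm:main} and are proved in Section \ref{pf:cor}.

\begin{corollary}[Volume formula]\label{cor:volume}
Theorem \ref{thm:main} remains true with $U$ replaced by
\[
V=\inf_{\lambda\in[0,\infty)^k}\ \log\int_{\R^d}\ \sup_{x:\,y\in B_x}\frac{e^{-\lambda\cdot g(x)}}{|B_x|}\ud y ,
\]
where an empty supremum is zero. For equal volumes and no costs, $V$ is the right side of \eqref{eq:heuristic}.
\end{corollary}

Lemma 1 of \cite{GAGMN} gives $h(Y)\ge h(X)$ when $\int f_{Y|X}(y|x)\ud x\le1$. An approximate version needs no such condition.

\begin{corollary}[Output entropy]\label{cor:entropy}
Let $\X\subseteq\R^d$ and $\mu(x)=x$. For every $\eps>0$ there is $K=K(f,\eps)$ such that
\[
h(Y)\ge h(X)-\eps I(X;Y)-K
\]
whenever $h(X)$, $h(Y)$ and $h(Y|X)$ are finite.
\end{corollary}

\begin{corollary}[One channel use suffices]\label{cor:oneshot}
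Assume Gaussian noise, no costs and $C<\infty$. Let $M$ be the largest size of a code of blocklength one with maximal error probability at most $\theta\in(0,1)$. For every $\eps>0$,
\[
|\log M-C|\le\eps C+K(d,\eps,\theta).
\]
\end{corollary}

\subsection{The Size of the Gap}

In the plane, which is the case of one complex output symbol, we find the worst-case error.

\begin{theorem}\label{thm:plane}
Let the noise be Gaussian.
\begin{enumerate}
\item[(a)] For $d=2$ there is an absolute constant $K$ such that
\[
C\le U\le C+\log(1+C)+K .
\]
\item[(b)] For each $d\ge2$ there are channels with a finite input set $\X\subset[0,1]^d$, $\mu(x)=x$, no costs and arbitrarily large $C$, for which
\[
U\ge C+(d-1)\log C-d\log\log C-K(d).
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:plane}.

\subsection{Channels with Memory}

Let $X$ now be a whole codeword, and consider
\begin{equation}\label{eq:memory}
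Y_j=\mu_j(X)+A_j(X)Z_j,\qquad j=1,\dots,n,
\end{equation}
with independent standard normal $Z_j\in\R^d$. This allows arbitrary nonlinear intersymbol interference in both the means and the covariances. Define $C$ and $U$ by viewing \eqref{eq:memory} as one channel with output in $\R^{nd}$.

\begin{theorem}\label{thm:memory}
Let $d\le3$, or assume $\mathsf K_d$. For every $\eps>0$ there is $K=K(d,\eps)$, independent of $n$, such that
\[
\frac Cn\le\frac Un\le(1+\eps)\frac Cn+K .
\]
For $d=2$ we also have $U/n\le C/n+\log(1+C/n)+K$ with an absolute constant $K$.
\end{theorem}

The proof is in Section \ref{pf:memory}. It needs no Kakeya estimate in $\R^{nd}$.

\subsection{A Converse}

A Kakeya set is a compact set containing a unit segment in every direction. For an ellipsoid $B$, let $LB$ be its dilate by the factor $L$ about its center.

\begin{theorem}\label{thm:converse}
Suppose that the conclusion of Theorem \ref{thm:main} holds in $\R^d$ for Gaussian noise without costs. Then for all $L\ge1$ and $\eta>0$ there is $c$ such that any $N$ ellipsoids of equal volume in $\R^d$ satisfy
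\begin{equation}\label{eq:doubling}
\Big|\bigcup_{i=1}^NLB_i\Big|\le cN^\eta\Big|\bigcup_{i=1}^NB_i\Big| .
\end{equation}
If the supposition holds for every $d$, then every Kakeya set in every $\R^n$ has Minkowski dimension $n$.
\end{theorem}

The proof is in Section \ref{pf:converse}.

\begin{remark}
By Theorem \ref{thm:main}, inequality \eqref{eq:doubling} holds in $\R^3$. It is a version of tube doubling \cite[Section 1.6]{WZ} in which the loss depends on the number of sets and not on their shapes.
\end{remark}

\section{Some Useful Lemmas}\label{sec:lemmas}

We say that a density $f$ satisfies the \emph{envelope inequality} $\mathsf E(a,K)$ if, for every probability density $q$ on $\R^d$,
\begin{equation}\label{eq:E}
\int\sup_{\omega\in\Omega}\ \phi_\omega(y)\,e^{-a\D{f_\omega}{q}}\ud y\le e^K .
\end{equation}
All our lower bounds on capacity come from this inequality.

\begin{lemma}\label{lem:dual}
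(i) If $f\le B\psi$ for a constant $B$, then $C\le U_\psi+\log B$. (ii) If $f$ satisfies $\mathsf E(a,K)$, then $U\le aC+K$. In (ii), the supremum in \eqref{eq:E} need only run over the maps $\omega(x)$, $x\in\X$.
\end{lemma}

Given $f$, a probability density $q$ and $R\ge1$, put
\[
\Omega_R=\{\omega:\D{f_\omega}{q}\le R\},\qquad N_R=4e^{2(d+1)R}.
\]

\begin{lemma}\label{lem:cover}
For every density $f$ there is $c_0\ge1$ such that the following holds for all $q$ and $R$. There are at most $N_R$ normal densities $\gamma_i$, with covariances $\Sigma_i$, such that each $\omega\in\Omega_R$ can be assigned an index $i$ with
\[
\phi_\omega\le c_0\gamma_i\qquad\text{and}\qquad c_0^{-2}\Sigma_i\preceq AA^{\mathsf T}\preceq\Sigma_i .
\]
\end{lemma}

\begin{lemma}\label{lem:center}
Let $f\le B\phi$ and $p\ge1$. There is $c=c(f,p)$ such that for all $\omega$, $y$ and all integrable $q\ge0$,
\[
\phi_\omega(y)\,e^{-\D{f_\omega}{q}}\le c\,\big(G_{(p+1)AA^{\mathsf T}}*q^{1/p}\big)(y)^p .
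\]
\end{lemma}

\begin{lemma}\label{lem:nikodym}
Assume $\mathsf K_d$. For every $\eta\in(0,1)$ there are $p>1$ and $c$ such that, for all positive definite $\Sigma_*$, all $0<\delta\le1$ and all $F\ge0$,
\[
\int\ \sup_{\delta^2\Sigma_*\preceq\Sigma\preceq\Sigma_*}(G_\Sigma*F)^p\le c\,\delta^{-\eta}\int F^p .
\]
\end{lemma}

\begin{lemma}\label{lem:graph}
Let $r\ge1$ be an integer. The vertices of a graph with at most $N$ vertices can be partitioned into clusters, and the clusters given at most $1+N^{1/r}\log N$ colors, so that each cluster lies within distance $r$ of one of its vertices and no edge joins two different clusters of the same color.
\end{lemma}

The lemmas are proved in Sections \ref{pf:dual}--\ref{pf:graph}.

\section{Examples}\label{sec:examples}

\begin{example}[Fading in a signal-dependent direction]
Let $d\in\{2,3\}$, $\X=[0,1]^d$ and
\[
Y=X+H\,v(X)+\delta W,
\]
where $H\in\R$ and $W\in\R^d$ are independent and standard normal, and $v$ is any measurable field of unit vectors. The ellipsoids have a common volume of order $\delta^{d-1}$. Their union contains the cube and lies in a fixed ball. Corollary \ref{cor:volume} gives
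\[
C=(d-1+o(1))\log(1/\delta)\qquad(\delta\to0),
\]
uniformly in $v$. One fading coefficient therefore costs exactly one degree of freedom, however its direction depends on the signal.
\end{example}

\begin{example}[Half a degree of freedom]
Let $Y_1=H_1x_1+H_2x_2+W_1$ and $Y_2=H_2x_1+W_2$, with independent standard normal $H_i,W_i$ and $|x_1|,|x_2|\le\sqrt P$, $P\ge1$. The ellipse $B_x$ has area of order $w=1+x_1^2+|x_2|$. It lies in the box $|y_1|\le c\min(w,\sqrt P)$, $|y_2|\le c\sqrt w$. Summing over dyadic $w$ gives $e^V\le cP^{1/4}$. In the other direction, the inputs with $x_2=\sqrt P$ and $|x_1|\le P^{1/4}$ have ellipses of area $O(\sqrt P)$ that cover a triangle of area $P^{3/4}$. Hence $C=(\frac14+o(1))\log P$.
\end{example}

\section{Proofs}\label{sec:proofs}

As in \cite{GAGMN}, we sometimes condition on an event of the noise. For a level $T$, let $f^0$ and $f^1$ be the densities of $Z$ conditioned on $\{|Z|\le T,\ f(Z)\le T\}$ and on its complement. Then
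\begin{equation}\label{eq:split}
f=(1-\theta)f^0+\theta f^1,\qquad f^0\le B\phi,
\end{equation}
for some $B$, and $\theta\to0$ as $T\to\infty$. If $\theta=0$, terms involving $f^1$ are omitted.

\subsection{Proof of Theorem \ref{thm:finite}}\label{pf:finite}

\textbf{Lower bound.}
Group the maps $\omega$ by the integer $R\ge1$ with $R-1\le\D{f_\omega}{q}<R$. By Lemma \ref{lem:cover}, the integral in \eqref{eq:E} is at most $\sum_Re^{-a(R-1)}c_0N_R$. This converges for $a=2d+3$, and Lemma \ref{lem:dual}(ii) applies.

\textbf{Upper bound.}
Assume $U<\infty$ and fix a feasible input. Choose \eqref{eq:split} with $(2d+3)\theta\le\eps$. Let $I^0$ and $I^1$ be the mutual informations for the noise densities $f^0$ and $f^1$. Revealing the event to the receiver gives
\[
I(X;Y)\le I^0+\theta I^1,
\]
and $I^0\le U+\log B$ by Lemma \ref{lem:dual}(i).

To bound $I^1$, let $q$ be the output density for the same input and Gaussian noise. Then $\E\D{\phi_{\omega(X)}}{q}\le U$, again by Lemma \ref{lem:dual}(i). Apply Lemma \ref{lem:cover} to $\phi$ and $q$ for each integer $R\ge1$, and write the resulting normal densities as $\phi_{\omega_{R,i}}$. Let $\nu$ be the density proportional to $(1+|z|)^{-d-1}$, and set
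\[
\tilde q=\sum_{R\ge1}\frac{e^{-R}}{N_R}\sum_i\nu_{\omega_{R,i}},\qquad\int\tilde q\le1 .
\]
Suppose $R-1\le\D{\phi_\omega}{q}<R$, and let $i$ be the index of $\omega$. The map $\zeta=\omega_{R,i}^{-1}\omega$ satisfies $\phi_\zeta\le c_0\phi$, which confines it to a fixed compact subset of $\Omega$. Since $f^1$ is regular, $\D{f^1_\zeta}{\nu}$ is bounded on that subset. Hence
\[
\D{f^1_\omega}{\tilde q}\le R+\log N_R+\D{f^1_\zeta}{\nu}\le(2d+3)\D{\phi_\omega}{q}+c .
\]
It follows that $I^1\le\E\D{f^1_{\omega(X)}}{\tilde q}\le(2d+3)U+c$, which proves the upper bound.

\textbf{Gaussian noise.}
Lemma \ref{lem:dual}(i) gives $C\le U$. For the other inequality we use that two points determine a line, as in the elementary Kakeya bound improved upon in \cite{KT}. Given a probability density $q$, put
\[
\tilde q(y)=\int_\R\int_{\R^d}\frac{|1-s|^d}{\pi(1+s^2)}\,q(y+u)\,q(y+su)\ud u\ud s .
\]
The map $(y,u)\mapsto(y+u,y+su)$ has Jacobian $|1-s|^d$, so $\int\tilde q=1$.

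Fix $\omega$ with $D=\D{\phi_\omega}{q}<\infty$, and fix $y=\omega z$. Write a standard normal vector as $z+S\Theta$, with $S\in\R$ and $\Theta$ in a fixed unit hemisphere. Let $S'$ be a conditionally independent copy of $S$ given $\Theta$. For $u=SA\Theta$ and $s=S'/S$, both $y+u$ and $y+su$ have density $\phi_\omega$. The pair $(u,s)$ has entropy $h(\phi_\omega)+h(S'|\Theta)-\E\log|S|$. Jensen's inequality with respect to the law of $(u,s)$ gives
\begin{align*}
\log\tilde q(y)\ge{}&-2D-h(\phi_\omega)+h(S'|\Theta)+d\,\E\log|S-S'|\\
&-(d-1)\E\log|S|-\E\log\big(\pi(S^2+S'^2)\big).
\end{align*}

Given $\Theta$, the density of $S$ is $\varrho(t)\propto|t|^{d-1}e^{-(t-m)^2/2}$ for some $m$. We claim $\varrho\le b:=2/\sqrt\pi$. By symmetry take $m\ge0$. The maximum is then attained at a point $t_0\ge\sqrt{d-1}$, and $(\log\varrho)''\ge-2$ on $[t_0,\infty)$. Thus $1\ge\varrho(t_0)\int_0^\infty e^{-t^2}\ud t$, as claimed.

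Consequently $h(S'|\Theta)\ge-\log b$ and $\E\log|S-S'|\ge-\log(2eb)$. Put $\tau=\E S^2=d+|z|^2$ and note that $\log\phi_\omega(y)=-h(\phi_\omega)+d-\tau/2$. Bounding the last two expectations by Jensen's inequality, we get
\[
\log\frac{\phi_\omega(y)e^{-2D}}{\tilde q(y)}\le d-\frac\tau2+\frac{d+1}2\log\tau+\log(2\pi b)+d\log(2eb).
\]
The right side is largest at $\tau=d+1$, where it is less than $K=\frac{d+1}2(5+\log(d+1))$. So $\phi$ satisfies $\mathsf E(2,K)$, and Lemma \ref{lem:dual}(ii) applies.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The upper bound is part of Theorem \ref{thm:finite}. By Lemma \ref{lem:dual}(ii), it remains to show that $f$ satisfies $\mathsf E(1+\eps,K)$ for some $K$.

Assume first that $f\le B\phi$. Fix a probability density $q$ and put
\begin{equation}\label{eq:Phi}
\Phi(R)=\int\sup_{\omega\in\Omega_R}\phi_\omega(y)\,e^{-\D{f_\omega}{q}}\ud y .
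\end{equation}
The integral in \eqref{eq:E} with $a=1+\eps$ is at most $\sum_{R\ge1}e^{-\eps(R-1)}\Phi(R)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Phi(R)\le c\,e^{\eps R/2}
\end{equation}
with $c$ independent of $q$ and $R$. Let $N=N_R$ and take the densities $\gamma_i$ of Lemma \ref{lem:cover}. The parameters $r$ and $\eta$ will be chosen at the end.

\textbf{Step 1: Clusters.}
Join distinct $i$ and $j$ by an edge if $\int\sqrt{\gamma_i\gamma_j}>N^{-2}$. If $t_1,\dots,t_d$ are the eigenvalues of $\Sigma_i^{-1}\Sigma_j$, the Gaussian integral gives
\[
\int\sqrt{\gamma_i\gamma_j}\le\prod_{l=1}^d\Big(\frac{2\sqrt{t_l}}{1+t_l}\Big)^{1/2}.
\]
Each factor is at most one. Along an edge, every $t_l$ thus lies between $(4N^8)^{-1}$ and $4N^8$.

Apply Lemma \ref{lem:graph} to this graph. For a cluster $J$, let $\Omega^J$ be the set of $\omega\in\Omega_R$ whose index lies in $J$. If $\Sigma_J$ is the covariance at the central vertex and $L=(4N^8)^r$, then
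\begin{equation}\label{eq:range}
c_0^{-2}L^{-1}\Sigma_J\preceq AA^{\mathsf T}\preceq L\Sigma_J\qquad(\omega\in\Omega^J).
\end{equation}

\textbf{Step 2: One cluster.}
Put $m_J=\sum_{i\in J}\gamma_i$ and $q_J=\min(q,m_J)$. For $\omega\in\Omega^J$ we have $f_\omega\le Bc_0m_J$. Also $\int f_\omega\log^+(q/f_\omega)\le\int q=1$. Hence
\[
\D{f_\omega}{q_J}\le\int f_\omega\log^+\frac{f_\omega}q+\log(Bc_0)\le\D{f_\omega}{q}+1+\log(Bc_0).
\]
Apply Lemma \ref{lem:center} to $q_J$, and then Lemma \ref{lem:nikodym} to $F=q_J^{1/p}$. By \eqref{eq:range} we may take $\Sigma_*=(p+1)L\Sigma_J$ and $\delta=1/(c_0L)$. This gives
\begin{equation}\label{eq:cluster}
\int\sup_{\omega\in\Omega^J}\phi_\omega\,e^{-\D{f_\omega}{q}}\le cL^\eta\int q_J .
\end{equation}

\textbf{Step 3: One color.}
Consider the clusters of one color. At a point $y$, let $J^*$ be one with the largest $m_J(y)$. At that point $q_{J^*}\le q$, and $q_J\le\sqrt{m_Jm_{J^*}}$ for $J\ne J^*$. Therefore
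\[
\sum_Jq_J\le q+\sum_{i,j}\sqrt{\gamma_i\gamma_j},
\]
where $i$ and $j$ range over different clusters of this color. There are at most $N^2$ such pairs and none is an edge. Hence $\sum_J\int q_J\le2$.

\textbf{Step 4: All colors.}
Summing \eqref{eq:cluster} over all clusters gives
\[
\Phi(R)\le c\,(1+N^{1/r}\log N)\,(4N^8)^{r\eta},\qquad N=4e^{2(d+1)R}.
\]
Choose $r$ large in terms of $d$ and $\eps$, and then $\eta$ small. This proves \eqref{eq:goal}.

\textbf{Step 5: General noise.}
For any $f$, the two parts of \eqref{eq:split} are carried by disjoint sets. With $\mathrm H_2$ the binary entropy,
\[
\D{f_\omega}{q}=(1-\theta)\D{f^0_\omega}{q}+\theta\D{f^1_\omega}{q}-\mathrm H_2(\theta)\ge(1-\theta)\D{f^0_\omega}{q}-\log2 .
\]
So $\mathsf E(a,K)$ for $f^0$ implies $\mathsf E(a/(1-\theta),K')$ for $f$, with some $K'$. Take $a=1+\eps/2$ and $\theta$ small.\qed

\subsection{Proof of Theorem \ref{thm:plane}}\label{pf:plane}

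\textbf{Part (a).}
Let $\mathcal M$ be the centered Hardy--Littlewood maximal operator. For a set $\mathcal V$ of at most $N$ unit vectors in $\R^2$, with $N\ge2$, let
\[
\mathcal M_{\mathcal V}F(y)=\sup_{v\in\mathcal V,\ t>0}\ \frac1{2t}\int_{-t}^t|F(y+sv)|\ud s .
\]
Katz \cite{Katz} proved that $|\{\mathcal M_{\mathcal V}F>t\}|\le c\,t^{-2}\log N\int F^2$, with $c$ absolute. Interpolation with the trivial $L^\infty$ bound gives $\int(\mathcal M_{\mathcal V}F)^3\le c\log N\int|F|^3$.

Let $\mathcal V$ consist of one major-axis direction for each $\Sigma_i$ in Lemma \ref{lem:cover}. If $\omega\in\Omega_R$ has index $i$, then $G_{4AA^{\mathsf T}}\le c\,G_{4\Sigma_i}$. The density $G_{4\Sigma_i}$ is an isotropic normal density convolved with a one-dimensional normal law along the major axis. So $G_{4\Sigma_i}*F\le\mathcal M_{\mathcal V}\mathcal MF$ for $F\ge0$. Lemma \ref{lem:center} with $p=3$ now bounds \eqref{eq:Phi}:
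\[
\Phi(R)\le c\int\big(\mathcal M_{\mathcal V}\mathcal M(q^{1/3})\big)^3\le c\log N_R\le cR .
\]
For $0<\eps\le1$, the integral in \eqref{eq:E} with $a=1+\eps$ is thus at most
\[
\Phi(1)+\sum_{j\ge1}e^{-\eps2^{j-1}}\Phi(2^j)\le\frac c\eps .
\]
In other words, for an absolute constant $K$,
\begin{equation}\label{eq:planeE}
\phi\text{ satisfies }\mathsf E\big(1+\eps,\ \log(1/\eps)+K\big).
\end{equation}
If $C<\infty$, apply Lemma \ref{lem:dual} with $\eps=1/(1+C)$. If $C=\infty$, then $U=\infty$ as well.

\textbf{Part (b).}
We use a Besicovitch arrangement of the type in \cite{Keich}; see \cite{FS} for higher dimensions. Let $m$ be large, $L=\log m$ and $t_j=-L+2Lj/m$. The input consists of bits $x_{l,j}$, with $2\le l\le d$ and $1\le j\le2m$. The output is
\[
Y_1=Z_1,\qquad Y_l=\sum_{j=1}^{2m}x_{l,j}2^{-j}(1-t_jZ_1)+4^{-m}Z_l\quad(2\le l\le d).
\]
Different inputs have different means in $[0,1]^d$, so we may label each input by its mean.

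Suppose $Z_1=s\in[0,1/(6L)]$. The numbers $w_j=1-t_js$ are nonincreasing and at least $1/2$. If two bit strings first differ at position $j$, their sums differ by at least
\[
2^{-j}w_j-\sum_{i>j}2^{-i}w_i\ge4^{-m}/2 .
\]
The intervals of radius $4^{-m}/4$ around the $4^m$ sums therefore do not overlap. Integrating each conditional density over its own product of intervals, and then over $s$, gives
\begin{equation}\label{eq:Ulow}
U\ge(d-1)m\log4-\log L-c .
\end{equation}

Now take any input distribution. If $|s|\ge1/L$, choose $j_0\in\{0,\dots,m\}$ with $|1/s-t_{j_0}|\le2L/m$. Then
\[
\sum_{j>j_0}2^{-j}|1-t_js|\le\frac{2L|s|}m\sum_{j>j_0}2^{-j}(j-j_0+1)\le6|s|\,2^{-j_0}\frac Lm ,
\]
and $4^{-m}\le2^{-j_0}L/m$. Conditioning on the first $j_0$ bits lowers entropy by at most $j_0\log2$. The Gaussian maximum entropy bound then yields
\[
h(Y_l|Z_1=s)\le-\log(m/L)+\tfrac12\log\big(2\pi e(1+36s^2)\big).
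\]
The event $|Z_1|<1/L$ has probability at most $1/L$, and on it the conditional second moment of $Y_l$ is at most $17$. Since $\log(m/L)\le L$, we get $h(Y_l|Z_1)\le-\log(m/L)+c$. Hence
\[
C\le(d-1)\big(m\log4-\log m+\log L\big)+c .
\]
With \eqref{eq:Ulow}, this gives $U-C\ge(d-1)\log m-d\log\log m-c$. Finally, $C$ is of order $m$ by these two bounds and Theorem \ref{thm:finite}.\qed

\subsection{Proof of Theorem \ref{thm:memory}}\label{pf:memory}

Suppose $\phi$ satisfies $\mathsf E(a,K)$ on $\R^d$, with $a\ge1$. We claim that for every integrable $q\ge0$ on $\R^{nd}$,
\begin{equation}\label{eq:tensor}
\int\sup_\gamma\ \gamma(y)\,e^{-a\D{\gamma}{q}}\ud y\le e^{nK}\Big(\int q\Big)^a,
\end{equation}
where $\gamma$ ranges over products of $n$ normal densities on $\R^d$. By homogeneity we may assume $\int q=1$. By monotone convergence we may restrict to finitely many $\gamma$, each of finite divergence.

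The case $n=1$ is \eqref{eq:E}. For the induction step, separate the last block: $y=(y',y'')$, $\gamma=\gamma'\otimes\gamma''$ and $q(y)=q'(y')q(y''|y')$. Define
\[
P(y''|w)=\max_{\gamma''}\ \gamma''(y'')\,e^{-a\D{\gamma''}{q(\cdot|w)}},\qquad\text{so that}\quad\int P(y''|w)\ud y''\le e^K .
\]
Average the inequality $\log\gamma''(y'')-a\D{\gamma''}{q(\cdot|w)}\le\log P(y''|w)$ over $w\sim\gamma'$. The chain rule gives
\[
\gamma(y)\,e^{-a\D{\gamma}{q}}\le\gamma'(y')\exp\big(-a\D{\gamma'}{q'P(y''|\cdot)^{1/a}}\big).
\]
Maximize over $\gamma$ and integrate over $y'$. By induction and Jensen's inequality, the result is at most
\[
e^{(n-1)K}\Big(\int q'(w)P(y''|w)^{1/a}\ud w\Big)^a\le e^{(n-1)K}\int q'(w)P(y''|w)\ud w .
\]
Integration over $y''$ proves \eqref{eq:tensor}.

Lemma \ref{lem:dual} now gives $C\le U\le aC+nK$. For the first assertion, use the envelope inequality of Section \ref{pf:main}. For the second, use \eqref{eq:planeE} with $\eps=1/(1+C/n)$.\qed

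\subsection{Proof of Theorem \ref{thm:converse}}\label{pf:converse}

\textbf{Dilating ellipsoids.}
Scale so that $B_i$ is the image of the unit ball under a map $\omega_i$ of determinant one. Consider the Gaussian channel with these $N$ inputs, for which $C\le\log N$. Write $v_t=|\bigcup_itB_i|$, and fix $T>L$. Then $U\ge\log v_T-c$, where $c$ depends on $T$.

Let $\alpha=\Pr(|Z|<1)$ and $\tau=\Pr(|Z|\ge T)$. Condition on which of the ranges $[0,1)$, $[1,T)$, $[T,\infty)$ contains $|Z|$. For every input distribution,
\[
h(Y)\le\log3+\alpha\log v_1+(1-\alpha-\tau)\log v_T+\tau(\log N+c).
\]
Since $v_T$ is bounded below and $h(Y|X)$ is constant,
\[
\alpha\log(v_T/v_1)\le U-C+\tau\log N+c\le(\eps+\tau)\log N+c .
\]
The last step is the supposition, in the form $U\le(1+\eps)C+c$. Choose $T$ and $\eps$ with $\eps+\tau\le\alpha\eta$. As $v_L\le v_T$, this proves \eqref{eq:doubling}.

\textbf{Kakeya sets.}
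We combine Cartesian powers with a projective map, following Keleti \cite{Keleti}. Constants may now depend on the set. Suppose a Kakeya set in $\R^n$ has lower Minkowski dimension less than $n$. A high enough Cartesian power is a Kakeya set $E$ in some $\R^d$ that is covered by $c\,\delta^{2-d}$ balls of radius $\delta$, along a sequence $\delta\to0$.

For each $b\in\delta\mathbb Z^{d-1}\cap[0,1]^{d-1}$, the set $E$ contains a segment $\{(t,a_b+tb)\}$ in which $t$ runs over an interval of length $2\ell=d^{-1/2}$. By pigeonholing and a bounded translation in $t$, this interval contains $[\ell,2\ell]$ for a fixed fraction of the points $b$. Keep only those points. The vectors $a_b$ are bounded.

The map $(t,x)\mapsto(1/t,x/t)$ is Lipschitz on bounded subsets of $\{t\ge\ell\}$. It sends the pieces over $[\ell,2\ell]$ to the segments $u=0$ of the ellipsoids
\[
B_b=\big\{(s,\ b+sa_b+u):\ (4\ell s-3)^2+|u|^2/\delta^2\le1\big\}.
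\]
These have equal volume, and $|\bigcup_bB_b|\le c\,\delta^2$. But $4B_b$ contains a ball of radius $c\,\delta$ around $(0,b)$, so $|\bigcup_b4B_b|\ge c\,\delta$. Since $N\le c\,\delta^{1-d}$, this contradicts \eqref{eq:doubling} with $L=4$ and $\eta=1/d$.\qed

\subsection{Proofs of Corollaries \ref{cor:volume}--\ref{cor:oneshot}}\label{pf:cor}

\textbf{Corollary \ref{cor:volume}.}
Let $\psi$ be the uniform density on the open unit ball, so that $V=U_\psi$. Since $\psi\le c\phi$, we have $V\le U+c$. The capacity with noise density $\psi$ is at most $V$ by Lemma \ref{lem:dual}(i), and at least $(1-\eps)U-K$ by Theorem \ref{thm:main}. Thus $(1-\eps)U-K\le V\le U+c$. Combine this with Theorem \ref{thm:main} for $f$, with a smaller $\eps$.

\textbf{Corollary \ref{cor:entropy}.}
Let $q$ be the density of $Y$. By $\mathsf E(1+\eps,K)$, the function
\[
x\mapsto\phi_{\omega(x)}(x)\,e^{-(1+\eps)\D{f_{\omega(x)}}{q}}
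\]
has integral at most $e^K$ over $\X$. Gibbs' inequality gives
\[
h(X)\le K+\tfrac d2\log2\pi+\E\log|\det A(X)|+(1+\eps)I(X;Y).
\]
Now substitute $\E\log|\det A(X)|=h(Y|X)-h(Z)$.

\textbf{Corollary \ref{cor:oneshot}.}
Decoding regions are disjoint, so $M(1-\theta)\le\int\sup_x\phi_{\omega(x)}=e^U$. For the lower bound, take an input with $I(X;Y)\ge C-1$, and let $\imath$ be its information density. Then $\E e^{\imath}\le e^U$, so $\E(\imath-U)^+\le1$ and
\[
\E(U-\imath)^+\le\Delta:=U-C+2 .
\]
Markov's inequality gives $\Pr(\imath\le U-2\Delta/\theta)\le\theta/2$. Feinstein's lemma \cite{Feinstein} provides, for all $M'$ and $t>0$, a code of size $M'$ with maximal error at most $\Pr(\imath\le\log M'+t)+e^{-t}$. Taking $t=\log(2/\theta)$ gives
\[
\log M\ge U-2\Delta/\theta-\log(4/\theta).
\]
By Theorems \ref{thm:finite} and \ref{thm:main}, $0\le U-C\le\eps'C+K(d,\eps')$ for every $\eps'>0$. The claim follows.\qed

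\subsection{Proof of Lemma \ref{lem:dual}}\label{pf:dual}

(i) Fix $\lambda$ for which the integral $S$ in \eqref{eq:U} is finite, and let $q$ be the integrand divided by $S$. Then $f_{\omega(x)}\le BSe^{\lambda\cdot g(x)}q$. Every feasible input therefore has $I(X;Y)\le\E\D{f_{\omega(X)}}{q}\le\log(BS)$.

(ii) Assume $C<\infty$. Mutual information is finite and concave on the convex set of finitely supported inputs. By strict feasibility there is a Lagrange multiplier $\lambda\ge0$ with
\[
I(X;Y)-\lambda\cdot\E g(X)\le C
\]
for all such inputs. Fix a finite set $\X_0\subseteq\X$, maximize the left side over inputs on $\X_0$, and let $q$ be the resulting output density. The Kuhn--Tucker conditions give $\D{f_{\omega(x)}}{q}\le C+\lambda\cdot g(x)$ for $x\in\X_0$. By \eqref{eq:E},
\[
\int\max_{x\in\X_0}e^{-a\lambda\cdot g(x)}\phi_{\omega(x)}\le e^{aC+K}.
\]
A supremum of continuous functions on $\R^d$ equals the supremum of a countable subfamily. Monotone convergence thus extends the bound to $\X$. Use the multiplier $a\lambda$ in \eqref{eq:U}.\qed

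\subsection{Proof of Lemma \ref{lem:cover}}

Identify a $(d+1)$-tuple of points with the affine map that sends the vertices of a fixed simplex to them. A tuple of independent samples from $f$ is almost surely invertible, so it lies in some compact set $\mathcal C\subset\Omega$ with probability at least $1/2$. A tuple of samples from $f_\omega$ lies in $\omega\mathcal C$ with the same probability. Let $Q$ be the law of a tuple of independent samples from $q$. For $\omega\in\Omega_R$, data processing gives
\[
(d+1)R\ge\tfrac12\log\frac1{Q(\omega\mathcal C)}-\log2,\qquad\text{that is,}\qquad Q(\omega\mathcal C)\ge\frac1{N_R}.
\]

Take a maximal family of $\omega_i\in\Omega_R$ for which the sets $\omega_i\mathcal C$ are disjoint. It has at most $N_R$ members. Every $\omega\in\Omega_R$ equals $\omega_i\zeta$ for some $i$ and some $\zeta$ in the compact set $\mathcal C\mathcal C^{-1}$. A sufficiently wide normal density $\gamma$ satisfies $\phi_\zeta\le c_0\gamma$ for all these $\zeta$, with a suitable $c_0$. Then $\phi_\omega\le c_0\gamma_i$ for $\gamma_i=\gamma_{\omega_i}$.

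Comparing tails in this inequality gives $AA^{\mathsf T}\preceq\Sigma_i$. Comparing maxima gives $\det\Sigma_i\le c_0^2\det AA^{\mathsf T}$. So the eigenvalues of $\Sigma_i^{-1}AA^{\mathsf T}$ are at most one and have product at least $c_0^{-2}$. Each of them is therefore at least $c_0^{-2}$.\qed

\subsection{Proof of Lemma \ref{lem:center}}

The entropy $h(f)$ is finite because $f\le B\phi$. Bounding a geometric mean by a power mean gives
\[
e^{-\D{f_\omega}{q}}=e^{h(f)}|\det A|\exp\int f_\omega\log q\le e^{h(f)}|\det A|\Big(B\int\phi_\omega\,q^{1/p}\Big)^p .
\]
Write $y=\omega z$. The left side of the lemma is then at most
\[
c\,\Big(\int e^{-|z|^2/(2p)}\,\phi_\omega(y')\,q(y')^{1/p}\ud y'\Big)^p .
\]
For $y'=\omega z'$, the Cauchy--Schwarz inequality gives $|z|^2/p+|z'|^2\ge|z-z'|^2/(p+1)$. Hence
\[
e^{-|z|^2/(2p)}\phi_\omega(y')\le(p+1)^{d/2}\,G_{(p+1)AA^{\mathsf T}}(y-y'),
\]
which proves the lemma.\qed

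\subsection{Proof of Lemma \ref{lem:nikodym}}

A linear change of variables reduces the claim to $\Sigma_*=I$. Take $\kappa$ from Definition \ref{def:kakeya} and put $p=\kappa+1$.

\textbf{Step 1: Tubes in a given direction.}
For a unit vector $e$, let $F^*_\rho(e)$ be the supremum of the averages of $F$ over $\rho$-tubes parallel to $e$. Apply $\mathsf K_d$ to a maximal $\rho$-separated set of directions in $\{(1_E)^*_\rho>\alpha\}$. This shows that the set has spherical measure at most $c\rho^{-\eta}\alpha^{-\kappa}|E|$. Marcinkiewicz interpolation between this restricted weak-type bound and the $L^\infty$ bound gives
\begin{equation}\label{eq:kakmax}
\int_{S^{d-1}}(F^*_\rho)^p\le c\rho^{-\eta}\int F^p .
\end{equation}

\textbf{Step 2: Tubes pointing at a given point.}
Let $\beta_\rho$ be the uniform density on the centered ball of radius $\rho$, and put
\[
\mathcal N_\rho F(y)=\sup_{|e|=1}\int_1^2(\beta_\rho*F)(y+te)\ud t .
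\]
We claim that for all $\rho>0$,
\begin{equation}\label{eq:nik}
\int(\mathcal N_\rho F)^p\le c\,(1+1/\rho)^\eta\int F^p .
\end{equation}
Let $\rho_0=1/(2\sqrt d)$. If $\rho>\rho_0$, then $\mathcal N_\rho F\le c\,\beta_{\rho+2}*F$ and the claim is clear.

For $\rho\le\rho_0$ we use Tao's projective argument \cite{Tao}. By symmetry it is enough to treat the supremum over directions with $e_1\ge d^{-1/2}$. Let $y=(0,b)$ with $|b|\le1$. The integral defining $\mathcal N_\rho F(y)$ is at most $c$ times the average of $F$ over the $\rho$-tube around $\{y+te:1\le t\le2\}$. This tube lies in
\[
\mathcal Q=\{(s,x):\rho_0\le s\le3,\ |x|\le4\}.
\]
The map $\Pi(s,x)=(1/s,x/s)$ is bi-Lipschitz on $\mathcal Q$, and
\[
\Pi(s,b+sa)=(0,a)+s^{-1}(1,b).
\]
So the image of the tube is covered by boundedly many $\rho$-tubes parallel to $(1,b)$. Applying \eqref{eq:kakmax} to $(F1_{\mathcal Q})\circ\Pi^{-1}$ gives
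\[
\int_{|b|\le1}\mathcal N_\rho F(0,b)^p\ud b\le c\rho^{-\eta}\int_{\mathcal Q}F^p .
\]
Apply this to $F(\cdot+w)$ and integrate over $w\in\R^d$ to obtain \eqref{eq:nik}.

\textbf{Step 3: Gaussian averages.}
Let $\delta^2I\preceq\Sigma\preceq I$, and put $\Sigma'=\Sigma-\delta^2I/2$ and $F'=G_{\delta^2I}*F$. Since $G_{\delta^2I/2}\le c\,\beta_\delta*G_{\delta^2I}$,
\[
(G_\Sigma*F)(y)\le c\,\E\,(\beta_\delta*F')(y+\Sigma'^{1/2}W)
\]
for a standard normal $W$. Condition on the direction of $W$. Then $\Sigma'^{1/2}W=\ell|W|e$ for a fixed unit vector $e$ and some $\ell\in[\delta/2,1]$. With respect to $\ud s/s$, the variable $\ell|W|$ has density
\[
c\,(s/\ell)^de^{-s^2/(2\ell^2)}\le c\min(s/\delta,\,1,\,1/s).
\]
Splitting into dyadic ranges gives a bound that does not involve $\Sigma$:
\[
(G_\Sigma*F)(y)\le c\sum_{s\in2^{\mathbb Z}}\min(s/\delta,\,1,\,1/s)\ \sup_{|e|=1}\int_1^2(\beta_\delta*F')(y+ste)\ud t .
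\]
By \eqref{eq:nik} with $\rho=\delta/s$ and scaling, the supremum has $L^p$ norm at most $c(1+s/\delta)^{\eta/p}\|F\|_p$. The three ranges $s\le\delta$, $\delta<s\le1$ and $s>1$ give geometric series, since $0<\eta/p<1$. Their total is at most $c\,\delta^{-\eta/p}\|F\|_p$.\qed

\subsection{Proof of Lemma \ref{lem:graph}}\label{pf:graph}

This is Awerbuch's ball-growing argument \cite{Awerbuch}. To form one color class, start with the graph induced on the uncolored vertices. Pick a vertex, and let $\mathcal B_j$ be the ball of radius $j$ around it in the current graph. Some $j<r$ satisfies $\#\mathcal B_{j+1}\le N^{1/r}\#\mathcal B_j$, because otherwise $\#\mathcal B_r>N$. Make $\mathcal B_j$ a cluster, delete $\mathcal B_{j+1}$ from the current graph, and repeat until that graph is empty.

No edge joins two of these clusters, and together they contain at least a fraction $N^{-1/r}$ of the uncolored vertices. After $m$ colors, at most $N\exp(-mN^{-1/r})$ vertices remain. This is less than one once $m>N^{1/r}\log N$.\qed

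\section{Conclusion}

For regular noise in two and three dimensions, the capacity of an ASDN channel is given to first order by a volume count of its noise ellipsoids, however irregularly they depend on the input. For Gaussian noise in the plane, the worst-case error of $U$ is asymptotic to $\log C$. In dimension four and above, our lower bound of first order is conditional on $\mathsf K_d$, while the finiteness criterion and the Gaussian factor-two bound are unconditional. It remains open whether the gap $(d-1)\log C$ of Theorem \ref{thm:plane}(b) is the largest possible for $d\ge3$.

\begin{thebibliography}{99}
\bibitem{GAGMN} H. Ghourchian, G. Aminian, A. Gohari, M. Mirmohseni and M. Nasiri-Kenari, ``On the capacity of a class of signal-dependent noise channels,'' arXiv:1702.03590, 2017.
\bibitem{Agrell} E. Agrell, A. Alvarado, G. Durisi and M. Karlsson, ``Capacity of a nonlinear optical channel with finite memory,'' \emph{J. Lightwave Technol.}, vol. 32, 2014.
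\bibitem{Moser} S. M. Moser, ``Capacity results of an optical intensity channel with input-dependent Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{CHK} T. H. Chan, S. Hranilovic and F. R. Kschischang, ``Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{LM} A. Lapidoth and S. M. Moser, ``Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{Shtarkov} Yu. M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol. 23, 1987.
\bibitem{IWK} I. Issa, A. B. Wagner and S. Kamath, ``An operational approach to information leakage,'' arXiv:1807.07878, 2018.
\bibitem{Mourtada} J. Mourtada, ``Universal coding, intrinsic volumes, and metric complexity,'' arXiv:2303.07279, 2023.
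\bibitem{Cordoba} A. C\'ordoba, ``The Kakeya maximal function and the spherical summation multipliers,'' \emph{Amer. J. Math.}, vol. 99, 1977.
\bibitem{Katz} N. H. Katz, ``Maximal operators over arbitrary sets of directions,'' \emph{Duke Math. J.}, vol. 97, 1999.
\bibitem{WZ} H. Wang and J. Zahl, ``Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions,'' arXiv:2502.17655, 2025.
\bibitem{GWZ} L. Guth, H. Wang and J. Zahl, ``A streamlined proof of the Kakeya set conjecture in $\R^3$,'' arXiv:2601.14411, 2026.
\bibitem{KT} N. H. Katz and T. Tao, ``Bounds on arithmetic projections, and applications to the Kakeya conjecture,'' \emph{Math. Res. Lett.}, vol. 6, 1999.
\bibitem{GR} B. Green and I. Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' \emph{Period. Math. Hungar.}, vol. 78, 2019.
\bibitem{Kulkarni} N. Kulkarni, ``A Kakeya estimate for sticky sets using a planebrush,'' arXiv:2611.41538, 2026.
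\bibitem{Keich} U. Keich, ``On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\R^2$,'' \emph{Bull. London Math. Soc.}, vol. 31, 1999.
\bibitem{FS} R. J. Fern\'andez-Delgado and M. de la Salle, ``A construction of Kakeya sets in arbitrary dimension,'' arXiv:2607.14824, 2026.
\bibitem{Keleti} T. Keleti, ``Are lines much bigger than line segments?'' \emph{Proc. Amer. Math. Soc.}, vol. 144, 2016.
\bibitem{Feinstein} A. Feinstein, ``A new basic theorem of information theory,'' \emph{IRE Trans. Inf. Theory}, vol. 4, 1954.
\bibitem{Tao} T. Tao, ``The Bochner--Riesz conjecture implies the restriction conjecture,'' \emph{Duke Math. J.}, vol. 96, 1999.
\bibitem{Awerbuch} B. Awerbuch, ``Complexity of network synchronization,'' \emph{J. ACM}, vol. 32, 1985.
\end{thebibliography}

\end{document}
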